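# A Pooled Cross-Sectional HIV Incidence Estimator that Retains Eight Ninths of Full Efficiency without the Test-Recent Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior HIV test results can make cross-sectional estimates of HIV incidence much more precise. The enhanced estimator of Bannick et al. (2023) achieves this by reclassifying results from a recent infection testing algorithm (RITA). It needs the RITA's entire test-recent function, whereas the standard estimator needs only two published numbers: the mean duration of recent infection (MDRI) and the false recent rate (FRR). We ask how much precision the function is worth. We prove that an explicit weighted average of the standard estimator and a seroconversion estimator has asymptotic variance at most 9/8 times the efficiency bound for an analyst who knows the function exactly. This holds for every nonincreasing test-recent function, FRR, incidence, prevalence, and distribution of testing times. No regular estimator based on the MDRI and FRR alone has a smaller constant. The enhanced estimator can be less efficient than the weighted average by an arbitrarily large factor. When RITA characteristics are estimated, we obtain a bound of 5/4 relative to the enhanced estimator, under a condition on the calibration study.

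## 1 Introduction

Cross-sectional surveys allow HIV incidence to be estimated without following a cohort. A RITA labels some of the infections found in the survey as recent, and the standard estimator converts their number into an incidence (Kassanjee et al., 2012; Gao and Bannick, 2022). The conversion involves only the MDRI and FRR, which can be taken from a published evaluation of the RITA.

Because few infections are labelled recent, the standard estimator is imprecise. Bannick et al. (2023) reduced its variance substantially by correcting the labels with prior HIV test results. Their enhanced estimator requires the test-recent function, which gives the probability of a recent label at every infection duration. To analyze the HPTN 071 trial, they therefore had to fit this function to specimen-level calibration data. The adjustments for testing history of Fellows et al. (2022) and Pan et al. (2024) also depend on the function. Other work estimates incidence from testing history without an assay (Fellows et al., 2020), or combines testing history with biomarkers to classify individuals (Yang et al., 2023). To our knowledge, it has not been asked whether the function is needed to obtain the gain in precision.

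In this paper, we show that the test-recent function accounts for at most one ninth of the available information. We estimate incidence once from the RITA and once from the prior tests, and then average the two estimates. The average does not even require that the two sources be linked by individual. Its asymptotic standard error is within 6.1% of the best attainable with linked data and a known test-recent function, and this bound is sharp. We then allow for calibration error and compare the estimators numerically.

Averaging incidence estimates is an established idea. Grebe et al. (2018) combined a biomarker estimate with a synthetic-cohort estimate, and ignoring dependence between components is the basis of composite likelihood (Lindsay, 1988). With zero FRR and a common testing time, our average is analogous to the multiplicity estimator for overlapping sampling frames (Mecatti, 2007). In that case, 9/8 is the classical cost of weights that are wrong by a factor of at most two (Tukey, 1948). The general case is different, because false recent results and unequal testing times give the fully informed analyst more to exploit. Our main step is an information inequality showing that these advantages never increase the constant.

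## 2 Methodology

Consider a cross-sectional sample of $N$ independent individuals with HIV status $D_i$. Of these, $N_{pos}$ are HIV-positive and $N_{neg}$ are HIV-negative. Let $p\in(0,1)$ be the prevalence, $\lambda>0$ the incidence, and $\theta=\lambda(1-p)/p$. Unless stated otherwise, probabilities, expectations and sums refer to HIV-positive individuals.

For such an individual, let $U$ be the infection duration and $R$ the indicator of being RITA-recent. The test-recent function is $\phi(u)=\Pr(R=1\mid U=u)$. For a recency cut-off $T^*$, the MDRI is $\Omega=\int_0^{T^*}\phi(u)\,du$. We write $\beta$ for the FRR and suppose that $\mu=\Omega-\beta T^*>0$.

Let $T\in[0,\tau]$ be the time since the prior HIV test, where $\tau\ge T^*$. We set $T=0$ if there is no prior test, and suppose that $E(T)>0$. Prior results are taken to be accurate, so that $S=I(U<T)$ indicates a negative prior test, that is, a documented seroconversion. Let $N_{rec}=\sum R_i$ and $N_{sero}=\sum S_i$.

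The first four assumptions are those of Bannick et al. (2023).

**Assumption 1 (Constant FRR).** $\phi(u)=\beta$ for $u\ge T^*$.

**Assumption 2 (Uniform Infection Times).** $U$ has constant density $\theta$ on $[0,\tau]$, with $\theta\tau<1$.

**Assumption 3 (RITA Result Independent of Testing).** $R$ and $T$ are independent given $U$.

**Assumption 4 (Infection Duration Independent of Testing).** $T$ and $U$ are independent.

For the efficiency results, we also require that older infections are no more likely to be labelled recent.

**Assumption 5 (Monotone Test-Recent Function).** $\phi$ is nonincreasing.

Until Section 2.2.3, each estimator is given the true values of the RITA characteristics that it uses.

### 2.1 Standard and enhanced estimators

Assumptions 1 and 2 give $\pi:=\Pr(R=1)=\beta+\theta\mu$, which leads to the standard estimator

$$\hat\lambda_R=\frac{N_{rec}-\beta N_{pos}}{N_{neg}\,\mu}.$$

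The enhanced estimator replaces $R$ by an indicator $R^{PT}$. This equals $\max(R,S)$ if $T<T^*$, equals $S$ if $T=T^*$, and equals $RS$ if $T>T^*$. In our notation,

$$\hat\lambda_E=\frac{\sum\{R_i^{PT}-\beta I(T_i<T^*)\}}{N_{neg}\sum e(T_i)/N_{pos}},\qquad e(t)=\mu+I(t\le T^*)\int_0^t\{1-\phi(u)\}\,du+\beta t\,I(t\ge T^*).$$

The integral in $e(t)$ is the reason that the MDRI and FRR do not suffice.

We compare estimators on the following scale.

**Definition 1 (Effective Event Fraction).** If $\sqrt N\log(\hat\lambda/\lambda)$ converges in distribution to $\mathcal N(0,V)$, the effective event fraction $K$ of $\hat\lambda$ is defined by

$$V=\frac1{pK}+\frac1{1-p}. \tag{1}$$

Thus the variance of $\log\hat\lambda$ is approximately $1/(KN_{pos})+1/N_{neg}$, as though $KN_{pos}$ new infections had been counted without error.

### 2.2 Pooling the RITA with prior HIV testing results

#### 2.2.1 The pooled estimator

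Assumptions 2 and 4 give $\Pr(S=1\mid T)=\theta T$. The maximum likelihood estimator $\hat\theta_S$ based on the prior tests alone solves

$$\sum\frac{1-S_i}{1-\hat\theta_ST_i}=N_{pos}. \tag{2}$$

We call $\hat\lambda_S=\hat\theta_SN_{pos}/N_{neg}$ the seroconversion estimator. The effective event fractions of $\hat\lambda_R$ and $\hat\lambda_S$ are

$$K_R=\frac{J_R}{1+J_R},\quad K_S=\frac{J_S}{1+J_S},\qquad\text{where}\quad J_R=\frac{(\theta\mu)^2}{\pi(1-\pi)},\quad J_S=E\left(\frac{\theta T}{1-\theta T}\right).$$

We estimate both using the empirical distribution of $T$ and the preliminary estimate

$$\tilde\theta=\frac{N_{rec}-\beta N_{pos}+N_{sero}}{\mu N_{pos}+\sum T_i}.$$

**Definition 2 (Pooled Estimator).** The pooled estimator is

$$\hat\lambda_P=\frac{\hat K_R\hat\lambda_R+\hat K_S\hat\lambda_S}{\hat K_R+\hat K_S}.$$

The two components are correlated, because one infection can contribute to both. Their overlap is measured by

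$$\Gamma=K_RK_S\{1+E(\psi_R\psi_S)\},\qquad \psi_R=\frac{R-\pi}{\theta\mu},\qquad \psi_S=\frac{S-\theta T}{(1-\theta T)J_S}.$$

Appendix A.1 shows that, under Assumptions 1, 2 and 4, $\hat\lambda_P$ is consistent and asymptotically normal with

$$K_P=\frac{(K_R+K_S)^2}{K_R+K_S+2\Gamma}. \tag{3}$$

A standard error follows from (1) and (3) by estimating $E(\psi_R\psi_S)$ with a sample average. This is the only step that uses linked records. Table 1 compares the requirements of the three estimators.

**Table 1.** Requirements of the standard, enhanced and pooled estimators.

| Requirement | Standard | Enhanced | Pooled |
|---|:-:|:-:|:-:|
| MDRI and FRR | ✓ | ✓ | ✓ |
| Entire test-recent function | × | ✓ | × |
| Linked records for the point estimate | × | ✓ | × |
| Assumptions used for consistency | 1, 2 (up to $T^*$) | 1–4 | 1, 2, 4 |

**Remark 1.** If $\beta=0$ and everyone was tested $t$ time units ago, then

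$$\hat\lambda_P=\frac{N_{rec}+N_{sero}}{N_{neg}(\Omega+t)}.$$

Individuals identified by both sources are counted twice. The enhanced estimator counts them once, and needs $\phi$ to work out how much of the two time windows is shared.

#### 2.2.2 Efficiency of the pooled estimator

Our benchmark is an oracle who knows $\phi$ and observes the linked data $(R_i,S_i,T_i)$. Appendix A.2 shows that the smallest asymptotic variance $V^*$ of a regular estimator available to the oracle is given by (1) with

$$K^*=1-\left[E\left\{\frac{\beta^2}{\Pr(R=1,S=0\mid T)}+\frac{(1-\beta)^2}{\Pr(R=0,S=0\mid T)}\right\}\right]^{-1}. \tag{4}$$

The first fraction is read as zero when $\beta=0$. The results of this subsection are proved in Appendix B.

**Theorem 1.** *Under Assumptions 1–5,*

$$K^*\le K_R+K_S-\Gamma. \tag{5}$$

*Consequently,*

$$\frac{K^*}{K_P}\le\frac98-2\left(\frac{\Gamma}{K_R+K_S}-\frac14\right)^2\qquad\text{and}\qquad V_P\le\frac98\,V^*.$$

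Inequality (5) is an inclusion–exclusion bound for information. Joint analysis yields no more effective events than the two sources yield separately, less their overlap. It involves no approximation for low incidence or small FRR.

The constant cannot be lowered by a better use of the MDRI and FRR, even with linked data.

**Theorem 2.** *Fix $p$, let $\beta=0$ and $0<\Omega\le T^*/2$, and suppose that everyone was tested at $T=\Omega$. For $0<\delta<1/2$, let $\phi_\delta$ equal $1/2+\delta$ on $[0,\Omega)$, $1/2-\delta$ on $[\Omega,2\Omega)$, and zero thereafter. These functions share the same MDRI and FRR. Under Assumptions 1–4, every estimator that is regular when $(\lambda,p,\delta)$ is unknown has asymptotic variance at least $V_P$. Moreover,*

$$\lim_{\lambda\to0}\frac{V_P}{V^*}=\frac{9-4\delta^2}{8}.$$

The enhanced estimator uses $\phi$, but has no guarantee of this kind.

**Corollary 1.** *Under Assumptions 1–5, $V_P\le\frac98V_E$. If $\beta>0$ and everyone was tested at a time $t\in(0,T^*)$, then $V_E/V_P\to\infty$ as $\lambda\to0$ with $p$, $\phi$ and $t$ fixed.*

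The reason is that the enhanced estimator weights a RITA-recent result and a documented seroconversion equally. When incidence is low relative to prevalence, most RITA-recent results are false.

**Remark 2 (Multiple prior tests).** Suppose that individuals have any finite number of prior tests within the past $\tau$ time units, at times jointly independent of $(U,R)$. Let $T$ refer to the oldest test. An oracle who sees all of the results still has the bound (4), so Theorem 1 is unchanged (Appendix A.2).

**Remark 3 (Graded assays).** Suppose that $R$ takes finitely many ordered values, with larger values indicating more recent infection. Let $\phi_y(u)=\Pr(R=y\mid U=u)$, with $\phi_y(u)=\beta_y$ for $u\ge T^*$. Replace Assumption 5 by the monotone likelihood ratio condition

$$\phi_y(u)\phi_{y'}(u')\ge\phi_y(u')\phi_{y'}(u)\qquad(y>y',\ u<u'). \tag{6}$$

Here $\pi_y:=\Pr(R=y)=\beta_y+\theta\mu_y$, where the $\mu_y=\int_0^{T^*}(\phi_y-\beta_y)$ are assumed not all zero. The $\beta_y$ and $\mu_y$ are determined by the MDRI and FRR at each threshold. Let $\hat\lambda_R$ be the multinomial maximum likelihood estimator, and let $J_R=\sum_y\beta_y^2/\pi_y-1$. With any consistent $\tilde\theta$, Theorem 1 holds relative to an oracle who knows every $\phi_y$. We give the proof in this generality.

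**Remark 4 (Two assays).** Theorem 1 is not a general property of averaging: it fails if the prior test is replaced by a second assay. Take two assays that are independent given $U$, each with $\phi=1$ on $[0,T^*)$ and FRR $\beta>0$. As $\theta\to0$, each has $K\sim(\theta T^*)^2(1-\beta)/\beta$. Their estimators are positively correlated, so averaging at most doubles $K$. Requiring both assays to indicate recency gives FRR $\beta^2$ and $K\sim(\theta T^*)^2(1-\beta^2)/\beta^2$. In the limit, joint analysis is better by a factor of at least $(1+\beta)/(2\beta)$, which is unbounded.

#### 2.2.3 Estimated RITA characteristics

We now substitute estimates $\hat\phi$, $\hat\Omega=\int_0^{T^*}\hat\phi$ and $\hat\beta$ from external studies, with errors of the same order as the survey error.

**Assumption 6 (Calibration Error).** The calibration data are independent of the survey. The process $\sqrt N\int_t^{T^*}(\hat\phi-\phi)$, viewed in $C[0,T^*]$, and $\sqrt N(\hat\beta-\beta)$ converge jointly in distribution to independent mean-zero Gaussian limits $Z(t)$ and $Z_\beta$. For every $t\in[0,T^*]$,

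$$\operatorname{Cov}\{Z(t),Z(0)\}\ge\operatorname{Var}\{Z(0)\}\;\frac1\mu\int_t^{T^*}\{\phi(u)-\beta\}\,du. \tag{7}$$

Independence of $\hat\phi$ and $\hat\beta$ is also used in the variance derivation of Bannick et al. (2023). Condition (7) says that the later part of the curve contributes at least its proportional share of the uncertainty in the MDRI. Under Assumption 5, it holds for any correctly specified logistic regression with an intercept, fitted to independent specimens with durations uniform on $[0,T^*]$ (Appendix C.3).

The average $w\hat\lambda_R+(1-w)\hat\lambda_S$ now has $1/K=F(w)$, where

$$F(w)=w^2\left(\frac1{K_R}+\gamma\right)+\frac{(1-w)^2}{K_S}+\frac{2w(1-w)\Gamma}{K_RK_S},\qquad \gamma=\frac{p\,[\theta^2\operatorname{Var}\{Z(0)\}+(1-\theta T^*)^2\operatorname{Var}(Z_\beta)]}{(\theta\mu)^2}. \tag{8}$$

Let $\hat\lambda_O$ be the optimally pooled estimator, whose weight minimizes a consistent plug-in estimate of $F$ over $[0,1]$. It uses the linked survey data and the published MDRI and FRR with their standard errors. Asymptotically, it is never less precise than either component.

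**Theorem 3.** *Suppose that Assumptions 1–6 hold and $\Pr(T=T^*)=0$. If $\Pr(T>T^*)>0$, suppose also that $\beta+\theta\tau\le1/2$ and $\Omega\le(1-\beta)T^*$. Then, with calibration error included in both variances,*

$$V_O\le\frac54\,V_E.$$

The proof is in Appendix C. Both side conditions hold in the main simulations of Bannick et al. (2023), where $\beta+\theta\tau$ is at most about $0.33$.

## 3 Numerical Study

We evaluate the asymptotic variance formulas, without calibration error, in settings based on those of Bannick et al. (2023). We take $p=0.29$, $T^*=2$ years, and $\phi(u)=\beta+(1-\beta)(1-u/2)^7$ on $[0,2]$. With their FRR of 1.4%, this gives an MDRI of 100 days, close to their value of 98 days. With zero FRR, the MDRI is 91 days. A fraction $q$ of HIV-positive individuals were tested $t$ years ago, and the rest have no prior test. We consider their incidence of 0.032 and a lower incidence of 0.005.

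**Table 2.** Asymptotic variance divided by the oracle bound $V^*$. Only the enhanced estimator uses $\phi$.

| $\lambda$ | $\beta$ | $t$ | $q$ | Standard | Seroconversion | Enhanced | Pooled | Optimally pooled |
|---|---|---|---|--:|--:|--:|--:|--:|
| 0.032 | 0.014 | 0.5 | 0.2 | 1.50 | 2.12 | 1.13 | 1.070 | 1.068 |
| 0.032 | 0.014 | 0.5 | 1 | 3.40 | 1.01 | 1.27 | 1.094 | 1.002 |
| 0.032 | 0.014 | 1 | 0.2 | 2.22 | 1.53 | 1.16 | 1.065 | 1.064 |
| 0.032 | 0.014 | 1 | 1 | 6.66 | 1.00 | 1.16 | 1.091 | 1.000 |
| 0.032 | 0.014 | 3 | 0.2 | 5.64 | 1.14 | 4.96 | 1.029 | 1.024 |
| 0.005 | 0.014 | 1 | 0.2 | 5.34 | 1.17 | 2.30 | 1.033 | 1.029 |
| 0.005 | 0.014 | 1 | 1 | 22.39 | 1.00 | 2.14 | 1.038 | 1.000 |
| 0.032 | 0 | 0.5 | 0.2 | 1.22 | 2.94 | 1.00 | 1.093 | 1.076 |
| 0.032 | 0 | 0.5 | 1 | 2.08 | 1.05 | 1.00 | 1.118 | 1.041 |

In every row of Table 2 with a positive FRR, the pooled estimator is more precise than the enhanced estimator. At the lower incidence, its variance is less than half as large. With zero FRR and recent prior tests, the enhanced estimator is essentially efficient, and the last row shows that the pooled estimator can come close to the bound of 1.125.

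## 4 Discussion

Nearly all of the precision available from prior HIV tests can be obtained with the two RITA characteristics that the standard estimator already uses. Knowledge of the test-recent function and linkage of the records are together worth at most 12.5% in sample size.

The pooled estimator also remains consistent when Assumption 3 fails, as it may when a positive test leads to treatment that alters the RITA result. As with the standard estimator, the MDRI and FRR must then be those of the surveyed population. Our efficiency guarantee does use Assumption 3.

Pooling does not remove the need for Assumption 4 or for accurate prior results. Bannick et al. (2023) found substantial bias when either fails, and their recommendation to use reliably recorded tests applies equally here. In addition, the pooled estimator counts seroconversions since tests older than $T^*$, which explains its large gain at $t=3$ in Table 2. It therefore relies more heavily on constant incidence over that period. If this is doubtful, such tests can be discarded by setting $T=0$, and the theorems apply to the reduced data.

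Our results are asymptotic, and we have not studied surveys with very few events. Theorem 3 compares pooling with the enhanced estimator, not with a joint likelihood analysis of the survey and the calibration specimens. We do not claim that its constant is sharp.

## Appendix A: Asymptotic Variances

We use the notation of Remark 3. For a binary RITA, $\beta_1=\beta$ and $\beta_0=1-\beta$, and (6) is equivalent to Assumption 5. Categories with $\pi_y=0$ are omitted. Estimators may be defined arbitrarily on events whose probability tends to zero.

### A.1 The pooled estimator

Define

$$L_R=\frac{\beta_R}{\pi_R},\qquad L_S=\frac{1-S}{1-\theta T}.$$

For $j\in\{R,S\}$, direct calculation gives $E(L_j)=1$, $E(L_j^2)=1+J_j$ and $\psi_j=(1-L_j)/J_j$. For a graded assay, the last identity defines $\psi_R$. It follows that $E(1+\psi_j)^2=1/K_j$.

Let $\hat\theta_R=\hat\lambda_RN_{neg}/N_{pos}$. We claim that

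$$\hat\theta_j/\theta-1=N_{pos}^{-1}\sum\psi_{j,i}+o_p(N^{-1/2}).$$

For a binary RITA, this is an identity. For a graded assay, it is the usual expansion of the multinomial maximum likelihood estimator, since $1-L_R$ is the score for $\log\theta$.

For $j=S$, divide the left side of (2) by $N_{pos}$ and regard it as a function of $\vartheta\in[0,1/\tau)$. It is nondecreasing and converges to $\Psi(\vartheta)=E\{(1-\theta T)/(1-\vartheta T)\}$. Here $\Psi(\theta)=1$ and $\theta\Psi'(\theta)=J_S>0$, so the root is consistent. The summands have bounded first and second derivatives near $\theta$, and a Taylor expansion gives the claim.

Now let a weight $\hat w$ converge in probability to $w$. Put $\hat\lambda=\hat w\hat\lambda_R+(1-\hat w)\hat\lambda_S$ and $\psi=w\psi_R+(1-w)\psi_S$. Summing over the whole sample,

$$\log\frac{\hat\lambda}{\lambda}=\frac1N\sum_{i=1}^N\left\{\frac{D_i\psi_i}{p}+\frac{D_i-p}{p(1-p)}\right\}+o_p(N^{-1/2}).$$

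The two terms in braces are uncorrelated, so $V=E(\psi^2)/p+1/\{p(1-p)\}$. By (1),

$$\frac1K=1+E(\psi^2)=E(1+\psi)^2=\frac{w^2}{K_R}+\frac{(1-w)^2}{K_S}+\frac{2w(1-w)\Gamma}{K_RK_S}. \tag{9}$$

Since $\tilde\theta$ is consistent, the pooled estimator has $w=K_R/(K_R+K_S)$. This gives (3). Assumptions 3 and 5 were not used.

### A.2 The oracle bound

Under Assumptions 3 and 4, $T$ is independent of $(U,R)$. We condition on the testing times, allowing several as in Remark 2.

An outcome with $S=1$ and $R=y$ places $U$ in some interval $\mathcal I\subset[0,T]$. Its probability is $\theta\int_{\mathcal I}\phi_y$. Given $T=t$, the outcome with $S=0$ and $R=y$ has probability

$$\Pr(R=y,U\ge t)=\beta_y(1-\theta\tau)+\theta\int_t^\tau\phi_y(u)\,du.$$

Every outcome probability is thus affine in $\theta$, with intercept $(1-S)\beta_R$. The score for $\log\theta$ is therefore $1-L$, where

$$L=(1-S)\,\ell(R,T),\qquad \ell(y,t)=\frac{\beta_y}{\Pr(R=y,U\ge t)},$$

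and $\ell(y,t)=0$ if $\beta_y=0$. The score involves only the oldest test, which proves Remark 2.

We have $0\le L\le1/(1-\theta\tau)$, and the likelihood ratio of $\theta'$ to $\theta$ is $1+(\theta'/\theta-1)(1-L)$. Hence the model is differentiable in quadratic mean. Put $J=E(1-L)^2=E(L^2)-1$, which is positive because $\Pr(S=1)>0$. The distribution of testing times factors out of the likelihood, and the information for $(\log\theta,\operatorname{logit}p)$ is $\operatorname{diag}\{pJ,\ p(1-p)\}$.

By the convolution theorem, the limit law of a regular estimator in such a model is the normal law given by the inverse information, convolved with another distribution (van der Vaart, 1998, Theorem 8.8). Since $\log\lambda=\log\theta+\operatorname{logit}p$, the variance bound is

$$V^*=\frac1{pJ}+\frac1{p(1-p)},$$

and maximum likelihood attains it. Thus $K^*=J/(1+J)=1-1/E(L^2)$, which is (4).

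Let $E_0$ denote expectation under the distribution in which $S=0$, $T$ has its actual distribution, and $R$ is independent of $T$ with probabilities $\beta_y$. The definition of $L$ gives

$$E\{L\,f(R,S,T)\}=E_0\{f(R,0,T)\} \tag{10}$$

for bounded $f$. In particular, $E\{(1-L_S)(1-L)\}=E_0(L_S)-1=J_S$. The Cauchy–Schwarz inequality then gives $J_S\le J$, so $K_S\le K^*$.

### A.3 The enhanced estimator

Put $n_E(t)=\theta e(t)$ and $\bar n_E=E\{n_E(T)\}$. Checking the three cases in the definition of $R^{PT}$ gives

$$z(t):=E(R^{PT}\mid T=t)=\beta I(t<T^*)+n_E(t).$$

The estimator is a ratio of sample means. It therefore has the expansion of Appendix A.1 with $\psi_E=\{R^{PT}-z(T)\}/\bar n_E$, and

$$\frac1{K_E}=1+\frac{E[z(T)\{1-z(T)\}]}{\bar n_E^2}. \tag{11}$$

Since $E_0(R^{PT}\mid T)=\beta I(T<T^*)$, equation (10) gives $E\{\psi_E(1-L)\}=1$. Hence $E(\psi_E^2)\ge1/J$, so $K_E\le K^*$.

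## Appendix B: Efficiency of the Pooled Estimator

We use Chebyshev's association inequality: two bounded functions of one real random variable that are monotone in the same direction have nonnegative covariance.

### B.1 An information inequality

**Lemma 1.** *Under Assumptions 1–4 and (6),*

$$E(L^2)\,E(L_RL_S)\le E(L_R^2)\,E(L_S^2).$$

*Proof.* Define $\rho(y,t)=\Pr(U\ge t\mid R=y)/(1-\theta t)$. Then

$$\ell(y,t)\rho(y,t)=\frac{\beta_y}{\pi_y}\cdot\frac1{1-\theta t}.$$

Because $R$ and $T$ are independent under $E_0$, we have $E_0(\ell\rho)=E(L_R^2)E(L_S^2)$. By (10), $E_0(\ell)=E(L^2)$. Also,

$$E_0(\rho\mid T=t)=\sum_y\frac{\beta_y}{\pi_y}\Pr(R=y\mid U\ge t)=E(L_R\mid U\ge t)=E(L_RL_S\mid T=t), \tag{12}$$

so $E_0(\rho)=E(L_RL_S)$. The lemma therefore states that $\operatorname{Cov}_0(\ell,\rho)\ge0$. We show that both terms are nonnegative in

$$\operatorname{Cov}_0(\ell,\rho)=E_0\{\operatorname{Cov}_0(\ell,\rho\mid T)\}+\operatorname{Cov}_0\{E_0(\ell\mid T),E_0(\rho\mid T)\}.$$

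*First term.* Let $y>y'$. Taking $u'>\max(u,T^*)$ in (6) gives

$$\phi_y(u)\beta_{y'}\ge\beta_y\phi_{y'}(u)\quad\text{for all }u. \tag{13}$$

Integrate (13) over $u\ge t$ against the distribution of $U$. This shows that $\ell(y,t)$ is nonincreasing in $y$ on $\{y:\beta_y>0\}$. Integrating (6) over $u<t\le u'$ gives

$$\Pr(R=y,U<t)\Pr(R=y',U\ge t)\ge\Pr(R=y,U\ge t)\Pr(R=y',U<t).$$

Hence $\rho(y,t)$ is also nonincreasing in $y$. By Chebyshev's inequality, the conditional covariance is nonnegative for every $t$.

*Second term.* The probability $\Pr(R=y,U\ge t)$ is nonincreasing in $t$, so $E_0(\ell\mid T=t)$ is nondecreasing in $t$.

Integrating (13) over all $u$ shows that $f(y)=\beta_y/\pi_y$ is nonincreasing. For $u<u'$, condition (6) then gives

$$E(L_R\mid U=u')-E(L_R\mid U=u)=\sum_{y>y'}\{f(y')-f(y)\}\{\phi_y(u)\phi_{y'}(u')-\phi_y(u')\phi_{y'}(u)\}\ge0.$$

It follows that $E(L_R\mid U\ge t)$ is nondecreasing in $t$. By (12), so is $E_0(\rho\mid T=t)$. A second application of Chebyshev's inequality completes the proof. ∎

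### B.2 Proof of Theorem 1

Put $C=E(L_RL_S)-1$ and $W=K_R+K_S$. Since $E(\psi_R\psi_S)=C/(J_RJ_S)$,

$$\Gamma=\frac{J_RJ_S+C}{(1+J_R)(1+J_S)},\qquad W-\Gamma=1-\frac{1+C}{(1+J_R)(1+J_S)}.$$

Lemma 1 states that $(1+J)(1+C)\le(1+J_R)(1+J_S)$. Therefore $W-\Gamma\ge1-1/(1+J)=K^*$, which is (5). With $x=\Gamma/W$, equation (3) gives

$$\frac{K^*}{K_P}\le(1-x)(1+2x)=\frac98-2\left(x-\frac14\right)^2.$$

The bound on $V_P$ follows from (1). ∎

### B.3 Proof of Theorem 2

Let $a=\theta\Omega$. The outcome $(R,S)=(1,1)$ has probability $a(1/2+\delta)$. The outcomes $(1,0)$ and $(0,1)$ each have probability $a(1/2-\delta)$. Hence $X=R+S$ is sufficient for $(\theta,\delta)$.

The map from $(\theta,\delta)$ to $\{\Pr(X=1),\Pr(X=2)\}$ is smoothly invertible onto an open set. The model for $X$ is thus locally an unrestricted trinomial model, in which the sample mean is efficient for $E(X)=2\theta\Omega$. By Remark 1, $\hat\lambda_P$ is the corresponding estimator of $\lambda$. The first assertion follows from the convolution theorem.

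Here $K_R=K_S=a$ and $\Gamma=E(RS)=a(1/2+\delta)$. Equations (3) and (4) give $K_P=4a/(3+2\delta)$ and $K^*=a(3-2\delta)/2$. Thus $K^*/K_P=(9-4\delta^2)/8$. As $\lambda\to0$, the term $1/(pK)$ dominates (1), which gives the limit. ∎

### B.4 Proof of Corollary 1

The first assertion follows from Theorem 1 and $K_E\le K^*$. For the second, (11) gives

$$K_E\sim\frac{\theta^2e(t)^2}{\beta(1-\beta)}\quad\text{as }\theta\to0,$$

whereas $K_P\ge\frac89K^*\ge\frac89K_S=\frac89\theta t$. Hence $V_E$ has order $\theta^{-2}$, while $V_P=O(\theta^{-1})$. ∎

## Appendix C: Estimated RITA Characteristics

### C.1 Variances with calibration error

By the delta method, calibration adds the independent term $-\{\theta Z(0)+(1-\theta T^*)Z_\beta\}/(\theta\mu)$ to the limit of $\sqrt N\log(\hat\lambda_R/\lambda)$. It does not affect $\hat\lambda_S$. Together with (9), this gives (8).

The coefficient of $w^2$ in $F$ is $E(\psi_R-\psi_S)^2+\gamma$. If it is positive, the estimated weight converges to the unique minimizer on $[0,1]$. If it is zero, the two components are asymptotically equivalent and the weight is immaterial. In either case, $1/K_O=\min_{0\le w\le1}F(w)$.

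For the enhanced estimator,

$$\hat e(t)-e(t)=\begin{cases}\int_t^{T^*}(\hat\phi-\phi)-T^*(\hat\beta-\beta),&t<T^*,\\[2pt] \hat\Omega-\Omega+(t-T^*)(\hat\beta-\beta),&t>T^*.\end{cases}$$

This error is uniformly $O_p(N^{-1/2})$ and independent of the survey. Its sample average therefore equals its average over the distribution $P_T$ of $T$, up to $o_p(N^{-1/2})$. Including the error in the numerator of $\hat\lambda_E$, calibration adds the term $-(\theta Y+bZ_\beta)/\bar n_E$, where

$$Y=\int_{[0,T^*)}Z(t)\,dP_T(t)+\Pr(T>T^*)Z(0),\qquad b=(1-\theta T^*)\Pr(T<T^*)+\theta E(T-T^*)_+.$$

We continue to write $K_E$ for the quantity in (11). With calibration error, $1/K_E$ is replaced in (1) by $1/K_E+\gamma_E$, where

$$\gamma_E=\frac{p\{\theta^2\operatorname{Var}(Y)+b^2\operatorname{Var}(Z_\beta)\}}{\bar n_E^2}.$$

### C.2 Proof of Theorem 3

Put $m=\theta\mu$ and $A=\theta E(T)$, and define

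$$M(t)=E\{(1-S)(R-\beta)\mid T=t\}=\theta\int_t^\infty\{\phi(u)-\beta\}\,du,\qquad \alpha=\frac{E\{M(T)\}}{m},$$

$$n(t)=(1-\beta)\theta t+M(t)=m+\theta\int_0^t\{1-\phi(u)\}\,du,\qquad \bar n=E\{n(T)\}=(1-\beta)A+\alpha m.$$

Assumptions 1 and 5 imply $\phi\ge\beta$, so $0\le\alpha\le\Pr(T<T^*)$. For $t<T^*$, we have $n(t)=n_E(t)$. For $t>T^*$, the side conditions give

$$n(t)-n_E(t)=\theta\{(1-2\beta)(t-T^*)+(1-\beta)T^*-\Omega\}\ge0.$$

Hence $d=\bar n-\bar n_E\ge0$.

We evaluate $F$ at $w_0=\alpha m/\bar n\in[0,1]$. Write $F(w)=F_0(w)+w^2\gamma$, where $F_0$ is the right side of (9). By (1), it suffices to show that

$$w_0^2\gamma\le\gamma_E\qquad\text{and}\qquad F_0(w_0)\le\frac5{4K_E}. \tag{14}$$

*Step 1: Calibration error.* Averaging (7) over $T$ gives $\operatorname{Cov}\{Y,Z(0)\}\ge\alpha\operatorname{Var}\{Z(0)\}$. By the Cauchy–Schwarz inequality, $\operatorname{Var}(Y)\ge\alpha^2\operatorname{Var}\{Z(0)\}$. Also, $b\ge\alpha(1-\theta T^*)$ and $\bar n_E\le\bar n$. These three inequalities give the first part of (14).

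*Step 2: Reduction to unweighted counts.* For a positive bounded function $c$, let

$$\psi_c=\frac{c(T)(S-\theta T)}{E\{c(T)\theta T\}}.$$

The choice $c(t)=1/(1-\theta t)$ gives $\psi_S$, and $c\equiv1$ gives $\psi_1=(S-\theta T)/A$. By the Cauchy–Schwarz inequality, $A^2\le J_SE\{\theta T(1-\theta T)\}$, so $E(\psi_S^2)\le E(\psi_1^2)$.

With $\bar\phi(t)=t^{-1}\int_0^t\phi$, we have

$$E(\psi_R\psi_c)=\frac{E[c(T)\,T\,\{\bar\phi(T)-\pi\}]}{m\,E\{c(T)\,T\}}.$$

The function $\bar\phi$ is nonincreasing and $1/(1-\theta t)$ is increasing. Chebyshev's inequality, applied under the distribution proportional to $t\,dP_T(t)$, gives $E(\psi_R\psi_S)\le E(\psi_R\psi_1)$. Replacing $\psi_S$ by $\psi_1$ therefore cannot decrease $F_0(w_0)$.

For a random variable $X$ with mean $\bar n$, write

$$B(X)=\bar n^2+E\{\operatorname{Var}(X\mid T)\}=E(X^2)-\operatorname{Var}\{E(X\mid T)\}.$$

Let $H=(1-\beta)S+\alpha(R-\beta)$, which has mean $\bar n$. Since $w_0\psi_R+(1-w_0)\psi_1=\{H-E(H\mid T)\}/\bar n$, we obtain

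$$F_0(w_0)\le B(H)/\bar n^2. \tag{15}$$

*Step 3: Comparison with reclassification.* Let

$$G=(1-\beta)S+I(T<T^*)(1-S)(R-\beta),$$

so that $E(G\mid T)=n(T)$. We show that $B(H)\le\frac54B(G)$.

Put $\sigma=E(R-\beta)^2=(1-2\beta)m+\beta(1-\beta)$. Since $E\{S(R-\beta)\}=(1-\alpha)m$,

$$E(H^2)=(1-\beta)^2A+2\alpha(1-\alpha)(1-\beta)m+\alpha^2\sigma.$$

Assumption 5 gives $\Pr(R=1\mid U\ge t)\le\pi$, and hence $M(t)\le(1-\theta t)m$. Therefore

$$E\{(1-S)(R-\beta)^2\mid T=t\}=(1-2\beta)M(t)+\beta(1-\beta)(1-\theta t)\ge\sigma M(t)/m.$$

As $M(t)=0$ for $t\ge T^*$, it follows that $E(G^2)\ge(1-\beta)^2A+\alpha\sigma$.

Every $x\in\{1-\beta,0,-\beta\}$ satisfies $x^2\ge(1-\beta)x$. Applying this to $R-\beta$ and to $G$ gives $\sigma\ge(1-\beta)m$ and $E(G^2)\ge(1-\beta)\bar n$. Thus

$$E(H^2)-E(G^2)\le\alpha(1-\alpha)\{2(1-\beta)m-\sigma\}\le\tfrac14(1-\beta)m.$$

The function $n$ has slope between $0$ and $(1-\beta)\theta$, whereas $E(H\mid T=t)$ is linear with slope $(1-\beta)\theta$. Hence $\operatorname{Var}\{n(T)\}\le\operatorname{Var}\{E(H\mid T)\}$, and

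$$B(H)-B(G)\le\tfrac14(1-\beta)m.$$

Finally, $0\le n(T)-m\le1-\beta$, so

$$\operatorname{Var}\{n(T)\}\le E\{n(T)-m\}^2\le(1-\beta)(\bar n-m).$$

This gives $B(G)\ge(1-\beta)\bar n-(1-\beta)(\bar n-m)=(1-\beta)m$. Consequently,

$$B(H)\le\tfrac54B(G). \tag{16}$$

*Step 4: Non-recent prior tests.* We show that

$$B(G)/\bar n^2\le1/K_E. \tag{17}$$

On $\{T<T^*\}$ we have $G=R^{PT}-\beta$. If $\Pr(T>T^*)=0$, then (17) is an equality by (11).

Otherwise, let $v=E[z(T)\{1-z(T)\}]$. For $t>T^*$, we have $z(t)=n_E(t)\le n(t)$, and so

$$\operatorname{Var}(G\mid T=t)=n(t)\{1-\beta-n(t)\}\le z(t)\{1-z(t)\}+n(t)-n_E(t).$$

Thus $E\{\operatorname{Var}(G\mid T)\}\le v+d$.

The event $R^{PT}=1$ requires either $U<\tau$ or a false recent result. Hence $n_E(t)\le z(t)\le\theta\tau+\beta\le1/2$, which implies $v\ge\bar n_E/2$. It follows that

$$\frac{v+d}{(\bar n_E+d)^2}\le\frac v{\bar n_E^2},$$

and this proves (17). Combining (15), (16) and (17) gives the second part of (14). ∎

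### C.3 Verification of (7) for logistic regression

Let $\operatorname{logit}\phi(u)=x(u)^\top\eta$ on $[0,T^*)$, where the first coordinate of $x(u)$ is one. Put $h=\phi(1-\phi)$. For independent specimens with uniform durations, the asymptotic covariance of $\hat\eta$ is proportional to $\Sigma^{-1}$, where $\Sigma=\int_0^{T^*}h\,xx^\top$ is assumed nonsingular.

The gradient of $\Omega$ with respect to $\eta$ is $\int_0^{T^*}hx$, which is the first column of $\Sigma$. Hence

$$\operatorname{Cov}\{Z(t),Z(0)\}\propto\left(\int_t^{T^*}hx\right)^{\!\top}\Sigma^{-1}\int_0^{T^*}hx=\int_t^{T^*}h.$$

The ratio $(\phi-\beta)/h=(1-\beta/\phi)/(1-\phi)$ is nonincreasing in $u$ by Assumption 5. Therefore

$$\frac{\int_t^{T^*}h}{\int_0^{T^*}h}\ge\frac{\int_t^{T^*}(\phi-\beta)}{\int_0^{T^*}(\phi-\beta)},$$

which is (7).

## References

Bannick, M., Donnell, D., Hayes, R., Laeyendecker, O., and Gao, F. (2023). An enhanced cross-sectional HIV incidence estimator that incorporates prior HIV test results. arXiv:2309.05887.

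Fellows, I. E., Hladik, W., Eaton, J. W., Voetsch, A. C., Parekh, B. S., and Shiraishi, R. W. (2022). Improving biomarker based HIV incidence estimation in the treatment era. arXiv:2204.00048.

Fellows, I. E., Shiraishi, R. W., Cherutich, P., Achia, T., Young, P. W., and Kim, A. A. (2020). A new method for estimating HIV incidence from a single cross-sectional survey. *PLoS One* 15, e0237221.

Gao, F. and Bannick, M. (2022). Statistical considerations for cross-sectional HIV incidence estimation based on recency test. *Statistics in Medicine* 41, 1446–1461.

Grebe, E., Welte, A., Johnson, L. F., et al. (2018). Population-level HIV incidence estimates using a combination of synthetic cohort and recency biomarker approaches in KwaZulu-Natal, South Africa. *PLoS One* 13, e0203638.

Kassanjee, R., McWalter, T. A., Bärnighausen, T., and Welte, A. (2012). A new general biomarker-based incidence estimator. *Epidemiology* 23, 721–728.

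Lindsay, B. G. (1988). Composite likelihood methods. *Contemporary Mathematics* 80, 221–239.

Mecatti, F. (2007). A single frame multiplicity estimator for multiple frame surveys. *Survey Methodology* 33, 151–157.

Pan, J., Bannick, M., and Gao, F. (2024). Estimating HIV cross-sectional incidence using recency tests from a non-representative sample. arXiv:2412.12316.

Tukey, J. W. (1948). Approximate weights. *Annals of Mathematical Statistics* 19, 91–92.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Yang, W., Liu, D., Bao, L., and Li, R. (2023). A likelihood approach to incorporating self-report data in HIV recency classification. arXiv:2309.02430.
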